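# Demand Private Coded Caching over Many Rounds: A Converse to the Virtual-User Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath, and independently Wan and Caire, showed that demands in coded caching can be hidden for one round by serving virtual users alongside the real ones. We study $N\ge2$ files, $K\ge2$ users and caches of size $M$ when one placement must support $T$ successive rounds, with zero error, perfect information-theoretic privacy and arbitrarily long files.

For caches that stay fixed after placement, we prove a converse to the virtual-user reduction. As $T\to\infty$, the optimal private rate for any $K\ge2$ tends to exactly the optimal non-private rate for infinitely many users. Any smaller rate forces a leakage linear in $T$.

For caches that users may update from the broadcast, we determine the optimal rate within an additive $K+1$ whenever $T>2M+1$. For these caches we also find the exact limit of the rate divided by $N$ as $N\to\infty$, for all fixed $K$, $M$ and $T$.

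For both kinds of cache, we characterize the rate within a factor of 4 for all parameters if privacy must hold against colluding users who know the files. Under the original privacy condition we obtain a factor of 6, unless $T-2<M<T$.

## I. Introduction

In the coded caching model of Maddah-Ali and Niesen [1], a server holds $N$ files and each of $K$ users has a cache as large as $M$ files. After the caches are filled, every user asks for a file, and one broadcast must satisfy all of them. Kamath [2] and Wan and Caire [3] added the requirement that no user learn anything about the other requests. Both met it by running a non-private scheme for $NK$ virtual users, among whom the real users hide. Virtual users had been used for privacy earlier in [4].

Later work showed that privacy is cheap in a single round. The optimal private and non-private rates are always within a constant factor of each other [5]. One extra file of memory attains the $K$-user rate of [1], even against colluding users who know the library [6]. Exact trade-offs are known for two users [5] and in certain ranges of small [7] and large [8] caches. For a large library, these results make the virtual users look like an avoidable expense.

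A cache, however, is filled once and then used for many requests. Gholami et al. [9] pointed out that most private schemes leak after the first round. They proposed keeping the cache configurations private as well, which is again a condition on one round. To our knowledge, the trade-off for hiding a whole sequence of requests has not been characterized.

We study this trade-off for $T$ rounds, allowing arbitrary nonlinear codes. Files may be arbitrarily long, so short secret keys are free in every round. We obtain three kinds of result.

- **Fixed caches.** As $T\to\infty$, serving even two users privately costs exactly as much as serving infinitely many users without privacy (Theorem 1). In this limit the virtual-user reduction loses nothing. Tolerating a leakage of $o(T)$ bits does not lower the rate (Theorem 2).
- **Updatable caches.** We give a scheme and a converse whose gap is bounded independently of $N$ (Theorem 3). When $T>2M+1$ and $2M$ is an integer, the optimal rate is $N/(2M+1)$ up to an additive $K+1$.
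- **Finite parameters.** We give constant-factor characterizations for both kinds of cache (Theorem 4). They cover all parameters under the privacy condition of [6], and all except $T-2<M<T$ under that of [2].

In particular, the constant-factor price of privacy established in [5] becomes unbounded from the second round on.

Several ideas we use have precedents. Caches and transmissions were interchanged for $N=K=2$ in [10], and they serve as the two answers of a private information retrieval (PIR) scheme in [9]. Our explicit schemes use the privacy keys of [6], and our entropy argument starts from an inequality of [11], [12]. In single-server PIR with client preprocessing, clients refresh their hints by streaming the database [13], and Ishai, Shi and Wichs [14] proved a nearly tight trade-off between client space and bandwidth. We compare with that setting at the end.

Section II defines the problem. Section III states the results and Section IV proves them. Section V compares them with earlier work and lists what remains open.

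## II. Problem formulation and definitions

Throughout, $N,K\ge2$, $[n]=\{1,\dots,n\}$, and logarithms are to base 2. The library $W=(W_1,\dots,W_N)$ consists of independent files, each uniform on $\{0,1\}^F$. The server has private randomness $P$, which takes finitely many values and is independent of $W$. In the placement phase, user $k$ secretly receives
$$Z_k=C_k(W,P)\in\{0,1\}^m .$$
Any key shared with the server is part of $Z_k$.

In round $t\in[T]$, user $k$ secretly sends a demand $D_{k,t}\in[N]$ to the server. The entries of the $K\times T$ demand matrix are independent, uniform, and independent of $(W,P)$. Its $k$-th row is denoted by $D_k$. The server broadcasts $X_t\in\{0,1\}^r$, a function of $W$, $P$ and the first $t$ columns of the matrix. We write $X^t=(X_1,\dots,X_t)$.

Starting from $Z_{k,0}=Z_k$, user $k$ decodes without error and then updates its cache:
$$W_{D_{k,t}}=G_{k,t}(Z_{k,t-1},X_t,D_{k,t}),\qquad Z_{k,t}=U_{k,t}(Z_{k,t-1},X_t,D_{k,t})\in\{0,1\}^m .$$
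The caches are *fixed* if $Z_{k,t}=Z_k$ for all $k$ and $t$. Without this restriction they are *updatable*.

A scheme is *private* if
$$I\big((D_i)_{i\ne k}\,;\,Z_k,X^T,D_k\big)=0\qquad\text{for all }k\in[K]. \tag{1}$$
It is *strongly private* if
$$I\big((D_i)_{i\notin S}\,;\,W,X^T,(Z_k,D_k)_{k\in S}\big)=0\qquad\text{for all }S\subseteq[K]. \tag{2}$$
For $T=1$ these are the conditions of [2] and [6], respectively. Condition (1) says that, under a given demand matrix, the law of $(Z_k,X^T)$ depends only on row $k$. Condition (2) says that the law of $(W,X^T,(Z_k)_{k\in S})$ depends only on the rows in $S$.

A pair $(M,R)$ of nonnegative numbers is *achievable* in a class of schemes if, for every $\varepsilon>0$, the class contains a scheme with $m\le(M+\varepsilon)F$ and $r\le(R+\varepsilon)F$ for some $F$. Running independent schemes on disjoint parts of the files preserves (1) and (2). Hence the achievable set is closed and convex, and $F$ may be taken arbitrarily large. Keys and headers whose lengths do not depend on $F$ are free.

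The least achievable rates are denoted by
$$R^p_{\rm fix},\qquad R^s_{\rm fix},\qquad R^p_{\rm upd},\qquad R^s_{\rm upd}.$$
Each is a function of $(N,K,M,T)$. The superscript indicates private or strongly private, and the subscript indicates the kind of cache. Clearly $R^p\le R^s$ and $R_{\rm upd}\le R_{\rm fix}$.

A *non-private scheme* has one round and no randomness, and its decoders know the whole demand vector. Let $R^*(N,n,M)$ be the least achievable non-private rate for $n$ users. It is nondecreasing in $n$, and we put
$$R^*(N,\infty,M)=\lim_{n\to\infty}R^*(N,n,M).$$

## III. Main results

The server can give every user the same fraction $M/N$ of each file and broadcast the rest in every round. This is strongly private and has rate $N-M$.

The scheme of [2] cannot simply be repeated. It announces $\sigma_k-D_{k,t}\bmod N$, where the key $\sigma_k$ also selects the cache of user $k$. Two rounds therefore reveal $D_{k,1}-D_{k,2}$. The next example shows how updates can help.

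**Example 1.** Let $M=1/2$, and cut every file into two halves. The server broadcasts all first halves in odd rounds and all second halves in even rounds.

For each round $t$, user $k$ has a secret random subset of $[N]$. Call the XOR of the files in this subset its *pad* for round $t$. The user enters round $t$ holding the half of the pad that cannot be computed from the halves sent in that round.

The server flips the membership of $D_{k,t}$ in the subset and announces the result, which is again a uniformly random subset. It also sends the corresponding XOR of the unsent halves. The user adds its stored half-pad and obtains the missing half of its file. It then overwrites its cache with a half of the next pad, computed from the halves just broadcast.

This scheme has rate $(N+K)/2$ for every $T$. Theorem 3 shows that rate at least $(N-1)/2$ is necessary once $T\ge2$. For $T=1$, rate $K$ suffices under (1) even with $M=0$ [5].

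Our first theorem is the converse to the virtual-user reduction.

**Theorem 1.** *For all $N,K\ge2$, $M\ge0$ and $T\ge N$,*
$$R^*\big(N,\lfloor\log_NT\rfloor,M\big)\le R^p_{\rm fix}\le R^s_{\rm fix}\le R^*\big(N,KN^T,M\big). \tag{3}$$
*The last inequality holds for every $T\ge1$. Consequently,*
$$\lim_{T\to\infty}R^p_{\rm fix}=\lim_{T\to\infty}R^s_{\rm fix}=R^*(N,\infty,M).$$

The limit does not depend on the number of real users. The case $j=N$ of the next theorem shows that below this limit the leakage grows linearly with $T$.

**Theorem 2.** *Let $2\le j\le N$ and $R<R^*(j,\infty,M)$. There are constants $c,\gamma>0$, depending only on $N,j,M,R$, with the following property. For every $T$ and all sufficiently large $F$, every scheme with fixed caches, $m\le(M+\gamma)F$ and $r\le(R+\gamma)F$ satisfies*
$$I(D_2\,;\,Z_1,X^T,D_1)\ \ge\ T\log\frac N{j-1}-c\log(2T).$$

For updatable caches the answer is explicit.

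**Definition 1.** Let $\rho_0(M)=0$, and for $T\ge1$ let
$$\rho_T(M)=\max\Big\{0,\ \max_{s\in[T]}\frac{2(s-M)}{s(s+1)}\Big\}.$$

The $s$-th line in this definition is the chord of the convex function $1/(2M+1)$ over $[\frac{s-1}2,\frac s2]$. So $\rho_T$ interpolates linearly between the points $(\frac{s-1}2,\frac1s)$, $s\in[T]$, and $(T,0)$, and it vanishes for $M\ge T$. In particular,
$$\rho_{T-1}(M)=\rho_T(M)\ge\frac1{2M+1}\qquad\text{if }T>2M+1, \tag{4}$$
with equality when $2M$ is an integer.

**Theorem 3.** *For all $N,K\ge2$, $M\ge0$ and $T\ge1$:*

1. $(N+1)\rho_T(M)-1\ \le\ R^s_{\rm upd}\ \le\ K+(N-K)\rho_T(M)$.
2. $(N+1)\rho_{T-1}(M)-1\ \le\ R^p_{\rm upd}\ \le\ KT+N\rho_{T-1}(M)$.

*Hence, for fixed $K$, $M$ and $T$,*
$$\lim_{N\to\infty}\frac{R^s_{\rm upd}}N=\rho_T(M),\qquad \lim_{N\to\infty}\frac{R^p_{\rm upd}}N=\rho_{T-1}(M).$$
*If $T>2M+1$, both rates lie in the interval of part 1, whose length is at most $K+1$.*

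For updatable caches and a large library, protecting against collusion and knowledge of the files thus costs, to first order, exactly as much as serving one more round.

**Theorem 4.** *For $N,K\ge2$, $0\le M<N$ and $T\ge0$, let*
$$L_T=\max\Big\{\frac12\min\Big(K,\frac{N-M}{M+1}\Big),\ (N+1)\rho_T(M)-1\Big\}.$$
*Then, for every $T\ge1$:*

1. $L_T\le R^s_{\rm upd}\le R^s_{\rm fix}\le4L_T$.
2. $L_{T-1}\le R^p_{\rm upd}\le R^p_{\rm fix}\le4L_T$. *Moreover, $R^p_{\rm fix}\le6L_{T-1}$ unless $T-2<M<T$.*

Combining our reductions with a known non-private converse gives explicit values for fixed caches too. Let $A_n$ be the decreasing piecewise linear function on $[0,1]$ through the points $(\frac\tau n,\frac{n-\tau}{\tau+1})$, $\tau=0,\dots,n$.

**Corollary 1.** *Fix $K\ge2$.*

1. *If $M=\mu N$ with $\frac12\le\mu\le1$, then under either privacy condition*
$$\lim_{N\to\infty}\lim_{T\to\infty}R_{\rm fix}=\frac{1-\mu}\mu .$$
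2. *Fix $T$ and $M\in[0,T]$. If $T\le5$, or $M\le1$, or $M\ge\frac{T-1}2$, then*
$$\lim_{N\to\infty}\frac{R^s_{\rm fix}}N=A_T^{-1}(M).$$

It follows that updates can strictly help. For $M=1$ and $T=5$, the strongly private rate is $(2/5+o(1))N$ with fixed caches and $(1/3+o(1))N$ with updatable ones.

## IV. Proofs of the results

### A. Proof of Theorem 1

*Upper bound.* We use the construction of [2], with one virtual user for each sequence of $T$ keys. Identify $[N]$ with $\mathbb Z_N$. Take a non-private scheme whose $KN^T$ users are labelled $(k,\sigma)$, with $k\in[K]$ and $\sigma\in\mathbb Z_N^T$.

Real user $k$ stores an independent uniform key $\sigma_k\in\mathbb Z_N^T$ and the cache of virtual user $(k,\sigma_k)$. In round $t$, the server announces
$$c_{k,t}=\sigma_k(t)-D_{k,t},\qquad k\in[K].$$
It then sends the non-private transmission for the demand vector in which each virtual user $(k,\sigma)$ requests $\sigma(t)-c_{k,t}$. Every user can compute this vector. Virtual user $(k,\sigma_k)$ requests $D_{k,t}$, so real user $k$ decodes.

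Fix a demand matrix and a set $S$. The tuple $(W,X^T,(Z_k)_{k\in S})$ is a function of $W$, the keys and demands of the users in $S$, and the values $c_{k,t}$ with $k\notin S$. These last values are jointly uniform and independent of $W$ and the keys in $S$, whatever the demands are. This proves (2). The keys and announcements have lengths independent of $F$, so the upper bound follows.

*Lower bound.* Consider a scheme with fixed caches. For a library value $w$ and a broadcast sequence $x=(x_1,\dots,x_T)$, define
$$\mathcal L(w,x)=\big\{a\in[N]^T:\ \text{some }z\in\{0,1\}^m\text{ has }G_{2,t}(z,x_t,a_t)=w_{a_t}\text{ for all }t\big\}. \tag{5}$$
We call such a $z$ a *witness* for $a$. Correct decoding gives $D_2\in\mathcal L(W,X^T)$, with witness $Z_2$.

**Lemma 1.** *Suppose a scheme with fixed caches is strongly private, or is private with $T\ge N$. Then the following non-private schemes exist for $N$ files of $F$ bits:*

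1. *a scheme for $n$ users with cache length $m$ and broadcast length $r$, whenever $N^n\le T$;*
2. *a scheme for $T$ users with cache length $r$ and broadcast length $m$.*

*Proof.* Fix all rows of the demand matrix except row 2. In the private case, let row 1 contain every file, so that $W$ is a fixed function of $(Z_1,X^T)$. In both cases the law of $(W,X^T)$ then does not depend on row 2.

For each $w$, choose $x(w)$ such that $(w,x(w))$ has positive probability under this common law. For every choice $a$ of row 2, some value of $P$ produces $x(w)$ from $w$. Hence $\mathcal L(w,x(w))=[N]^T$. Choose a witness $z(w,a)$ for each $a$.

For part 1, label $N^n$ of the rounds by the vectors $u\in[N]^n$. For $i\in[n]$, let $a^{(i)}\in[N]^T$ equal $u_i$ in the round labelled $u$, and 1 in unlabelled rounds. User $i$ of the new scheme stores $z(w,a^{(i)})$. On demand vector $u$, the server sends $x_u(w)$. User $i$ computes
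$$G_{2,u}\big(z(w,a^{(i)}),\,x_u(w),\,u_i\big)=w_{u_i}.$$

For part 2, user $t$ of the new scheme stores $x_t(w)$. On demand vector $a$, the server sends $z(w,a)$, and user $t$ applies $G_{2,t}$. ∎

Part 1 gives the first inequality of (3), which completes the proof of Theorem 1. ∎

The labelling of rounds in part 1 is the device Assouad used to compare the VC dimension of a set system with that of its dual [15].

**Remark 1.** The upper bound in (3) and part 2 of Lemma 1 give a symmetry of the non-private problem. For $N$ files, $(M,R)$ is achievable for every number of users if and only if $(R,M)$ is.

### B. Proof of Theorem 2

We show that the list (5) is short for almost every library. User 1 can then learn the library through its own requests and compute the list.

Say that $\mathcal A\subseteq[N]^T$ *shatters* $I\subseteq[T]$ if its projection onto $I$ contains a product $\prod_{t\in I}J_t$ of $j$-element subsets of $[N]$. Put $B=\binom Nj$. We need the following bound of Sauer–Shelah type. Such bounds are known [16], [17], and the Appendix gives a proof.

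**Lemma 2.** *Let $b\ge0$ be an integer. If $\mathcal A$ shatters no set of more than $b$ coordinates, then $|\mathcal A|\le(1+BT)^b(j-1)^T$.*

Choose $n$ with $R<R^*(j,n,M)$. By the definition of achievability, there is $\gamma>0$ such that no non-private scheme for $j$ files and $n$ users, for any $F$, has
$$\text{cache length}\le(M+3\gamma)F\quad\text{and}\quad\text{broadcast length}\le(R+3\gamma)F. \tag{6}$$

Let $\nu=j^n$, and consider a scheme as in the theorem. For $I\subseteq[T]$ with $|I|=\nu$ and $J\subseteq[N]$ with $|J|=j$, let $\mathcal B_{I,J}$ be the set of libraries $w$ such that, for some $x$, the projection of $\mathcal L(w,x)$ onto $I$ contains $J^I$.

**Claim.** *If $\log(NF)+2\le\gamma F$, then $\Pr(W\in\mathcal B_{I,J})<2^{-\gamma F}$.*

*Proof.* Suppose not. We first cover all libraries by translates of $\mathcal B_{I,J}$, using the standard random covering argument. Draw $Q=\lceil NF2^{\gamma F}\rceil$ independent uniform strings $h_1,\dots,h_Q\in\{0,1\}^{NF}$. The expected number of libraries $w$ with $w\oplus h_\ell\notin\mathcal B_{I,J}$ for all $\ell$ is at most
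$$2^{NF}(1-2^{-\gamma F})^Q\le2^{NF}e^{-NF}<1.$$
Fix strings for which there is no such library.

We now build a non-private scheme for $n$ users and $j$ files indexed by $J$. Extend these files by zeros to a library $w$. Let $\ell$ be the least index with $w'=w\oplus h_\ell\in\mathcal B_{I,J}$, and choose a sequence $x$ certifying this membership. Label the rounds in $I$ by the vectors $u\in J^n$.

For each $i\in[n]$, some member of $\mathcal L(w',x)$ equals $u_i$ in round $u$ for every $u\in J^n$. User $i$ stores a witness for that member. On demand vector $u$, the server sends $(\ell,x_u)$. User $i$ applies $G_{2,u}$ to obtain $w'_{u_i}$ and removes the known shift.

The cache length is $m$. The broadcast length is
$$r+\lceil\log Q\rceil\le(R+2\gamma)F+\log(NF)+2\le(R+3\gamma)F.$$
This scheme satisfies (6), a contradiction. ∎

Call $w$ *good* if it lies in none of the sets $\mathcal B_{I,J}$. There are at most $BT^\nu$ such sets. So for large $F$, the library is good with probability at least $1-1/T$.

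Put $b=\nu B$. If $\mathcal L(w,x)$ shatters more than $b$ coordinates, then $\nu$ of them have the same set $J_t$, and $w$ is not good. For good $w$, Lemma 2 therefore gives
$$|\mathcal L(w,x)|\le(1+BT)^b(j-1)^T\qquad\text{for every }x.$$

Let $\mathcal E$ be the event that $D_1$ contains every file and $W$ is good. From $(Z_1,X^T,D_1)$, user 1 can tell whether $\mathcal E$ holds. If it does, the user can compute $\mathcal L(W,X^T)$, which contains $D_2$. Hence
$$H(D_2\mid Z_1,X^T,D_1)\le T\log(j-1)+b\log(1+BT)+\Pr(\mathcal E^c)\,T\log N.$$
Finally, $T\Pr(\mathcal E^c)\le TNe^{-T/N}+1\le N^2+1$. Subtracting from $H(D_2)=T\log N$ proves the theorem. ∎

### C. Proof of Theorem 3

*Lower bounds.* We use two entropy facts. The first is the chain inequality of [11, Lemma 2]; see also [12].

**Lemma 3.** *Let $Z,Y_1,\dots,Y_s$ be jointly distributed with $W$, let $a\in[N]^s$, and put $V_t=(Y_1,\dots,Y_t,W_{a_1},\dots,W_{a_{t-1}})$.*

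1. *If $W_{a_t}$ is a function of $(Z,Y_1,\dots,Y_t)$ for every $t$, then $H(Z)\ge\sum_{t=1}^sH(W_{a_t}\mid V_t)$.*
2. *If each $Y_i$ consists of $\ell$ bits, then $\sum_{v=1}^NH(W_v\mid V_t)\ge(N+1)F-t(\ell+F)$.*

*Proof.* For part 1, we have
$$H(Z\mid V_t)=H(W_{a_t}\mid V_t)+H(Z\mid V_t,W_{a_t}).$$
For $t<s$, the last term is at least $H(Z\mid V_{t+1})$. Summing over $t$ gives the claim. For part 2, the sum is at least $H(W\mid V_t)\ge NF-t\ell-(t-1)F$. ∎

Let $1\le s\le T$ if the scheme is strongly private, and $1\le s\le T-1$ if it is private. We show that
$$Nm\ \ge\ \sum_{t=1}^s\big[(N+1)F-t(r+F)\big]. \tag{7}$$

For $a\in[N]^s$, define a demand matrix $d(a)$ as follows.

- Row 2 begins with $a_1,\dots,a_s$.
- In the private case, row 1 begins with $1,a_1,\dots,a_s$, so user 1 repeats each request of user 2 one round later.
- All other entries equal 1.

Let $d'(a)$ be obtained from $d(a)$ by replacing row 2 with the all-ones row. Put $V_t=(X^t,W_{a_1},\dots,W_{a_{t-1}})$, and let a subscript on $H$ indicate the demand matrix.

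Under $d(a)$, the file $W_{a_t}$ is a function of $(Z_2,X^t)$, because these determine all the cache updates of user 2 up to round $t$. Part 1 of Lemma 3 gives
$$m\ge\sum_{t=1}^sH_{d(a)}(W_{a_t}\mid V_t).$$

The tuple $(X^T,W_{a_1},\dots,W_{a_s})$ has the same law under $d(a)$ and $d'(a)$. In the strongly private case this follows directly from (2). In the private case, user 1 decodes all these files, so the tuple is the same function of $(Z_1,X^T)$ under both matrices, and (1) applies. Thus
$$m\ge\sum_{t=1}^sH_{d'(a)}(W_{a_t}\mid V_t). \tag{8}$$

The first $t$ columns of $d'(a)$ do not involve $a_t,\dots,a_s$. Since $X^t$ depends on the demands only through these columns, the law of $(W,V_t)$ under $d'(a)$ does not depend on $a_t,\dots,a_s$. Average (8) over $a\in[N]^s$, averaging the $t$-th term over $a_t$ first. Part 2 of Lemma 3 gives (7).

Every achievable pair therefore satisfies
$$NM\ge s(N+1)-\frac{s(s+1)}2(R+1).$$
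Since $NM\le(N+1)M$, this yields
$$R+1\ge(N+1)\,\frac{2(s-M)}{s(s+1)}.$$
Maximizing over the allowed $s$, and using $R\ge0$, proves both lower bounds.

*Upper bounds.* The next lemma contains the general form of Example 1, and also a scheme with fixed caches that we need later.

**Lemma 4.** *The following pairs are achievable with strong privacy:*

1. $\big(\frac{s-1}2,\ K+\frac{N-K}s\big)$ *for every integer $s\ge1$, with updatable caches;*
2. $\big(\frac{T-\tau}{\tau+1},\ K+(N-K)\frac\tau T\big)$ *for $\tau=0,\dots,T$, with fixed caches.*

*Proof.* Both schemes use the same form of delivery. Cut each file $W_n$ into equal slices $W_{n,A}$, where $A$ runs over an index set. For $p\in\mathbb F_2^N$, write
$$\langle p,W\rangle_A=\bigoplus_{n=1}^Np_nW_{n,A}.$$
User $k$ stores independent uniform keys $p_{k,1},\dots,p_{k,T}\in\mathbb F_2^N$, as in [6]. Let $e_n$ be the $n$-th unit vector.

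A public schedule declares a fraction $\lambda$ of the slice indices *open* in each round, and the others *closed*. In round $t$, the server sends:

- the open slices of all $N$ files;
- the vectors $q_{k,t}=p_{k,t}\oplus e_{D_{k,t}}$ for all $k$;
- the blocks $\langle q_{k,t},W\rangle_A$ for all $k$ and all closed $A$.

The rate is $N\lambda+K(1-\lambda)$. User $k$ can decode if it knows $\langle p_{k,t},W\rangle_A$ for every closed $A$, because
$$W_{D_{k,t},A}=\langle q_{k,t},W\rangle_A\oplus\langle p_{k,t},W\rangle_A.$$

In both schemes, $Z_k$ will be a function of $W$ and the keys of user $k$. The broadcasts are functions of $W$ and the vectors $q_{k,t}$. For every demand matrix, the vectors $q_{k,t}$ with $k\notin S$ are jointly uniform and independent of $W$ and the keys in $S$. So (2) holds, and it remains to describe the schedules and caches.

For part 1, index the slices by the integers modulo $s$, and open slice $t$ in round $t$. Then $\lambda=1/s$. After round $t$, with $t=0$ meaning placement, user $k$ holds its keys and the blocks
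$$\langle p_{k,u},W\rangle_v\qquad\text{for all integers }u,v\text{ with }u-s<v\le t<u\le T. \tag{9}$$
For $u=t+i$ with $1\le i\le s-1$, there are $s-i$ values of $v$, and there are none for larger $u$. So (9) has at most $s(s-1)/2$ blocks of $F/s$ bits each, and $M=(s-1)/2$.

On entering round $t$, the user holds the blocks with $u=t$ and $v=t-s+1,\dots,t-1$. These are exactly the closed slices, so it decodes. It then discards those blocks and computes $\langle p_{k,u},W\rangle_t$ from the open slice, for $t<u<t+s$ and $u\le T$. This restores (9).

For part 2, we use the scheme of [1] with rounds in place of users, and with cache and broadcast exchanged. Index the slices by the $\tau$-subsets $A$ of $[T]$, and open $A$ in round $t$ if $t\in A$. Then $\lambda=\tau/T$. For every $(\tau+1)$-subset $C$ of $[T]$, user $k$ stores
$$\bigoplus_{u\in C}\langle p_{k,u},W\rangle_{C\setminus\{u\}}.$$
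The memory is $\binom T{\tau+1}/\binom T\tau=\frac{T-\tau}{\tau+1}$. If $A$ is closed in round $t$, take $C=A\cup\{t\}$. Every term with $u\ne t$ involves an open slice. The user cancels these terms and obtains $\langle p_{k,t},W\rangle_A$. ∎

Part 1 of the lemma, together with the case $\tau=0$ of part 2, achieves $K+(N-K)\rho_T(M)$ at every corner of $\rho_T$. Memory sharing gives the upper bound in part 1 of the theorem.

For part 2 of the theorem, Lemma 4 covers every corner of $\rho_{T-1}$ except $(T-1,0)$. It therefore suffices to achieve $(M,R)=(T-1,KT)$ under (1).

Give each user $T-1$ independent one-time pads of $F$ bits and a short key. In each of the first $T-1$ rounds, send each user its file encrypted with a fresh pad. In the last round, use the shuffling idea of [5, Scheme B]. List the distinct files requested by anyone in any of the $T$ rounds, and extend the list to $KT$ entries with independent uniform blocks. Broadcast it in uniformly random order. Tell each user the position of its last requested file, using its short key as a one-time pad.

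Fix the demand matrix and consider what user $k$ sees. The encrypted files and positions meant for other users are uniform and independent of the rest of its view. The rest is determined by its own row, its own pads and key, the shuffled list, and the positions in that list of the files in its row. The shuffled list consists of independent uniform blocks. Those positions are uniformly random distinct positions, independent of the list. So the law of the view depends only on row $k$, which proves (1).

The limits in the theorem follow by dividing by $N$. The last assertion follows from (4) and $R^p_{\rm upd}\le R^s_{\rm upd}$. ∎

### D. Proof of Theorem 4

Put $y=(N-M)/(M+1)>0$, so that $N+1=(M+1)(y+1)$.

*Lower bounds.* By Theorem 3, it suffices to show that every achievable rate is at least $\frac12\min(K,y)$. This needs no privacy. For $s\le K$, let user $t$ request $a_t$ in the first round, for each $t\in[s]$. Apply Lemma 3 with $Z=X_1$ and $Y_t=Z_t$. The caches do not depend on $a$, so averaging over $a$ gives
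$$NR\ge s(N+1)-\frac{s(s+1)}2(M+1)=\frac{M+1}2\,s\,(2y+1-s).$$
If $K\le y$, take $s=K$ to get $NR\ge K(N+1)/2$. If $K>y$, take $s=\lceil y\rceil$. Then $s\in[y,y+1]$, so $s(2y+1-s)\ge y(y+1)$ and $NR\ge y(N+1)/2$.

*Upper bounds.* It suffices to bound $R^s_{\rm fix}$. When $\tau=nM/N$ is a positive integer, the scheme of [1] serves $n$ users at rate $(n-\tau)/(\tau+1)\le(N-M)/M$. For rational $M>0$ this applies to arbitrarily large $n$. By closedness, $R^*(N,\infty,M)\le(N-M)/M$ for all $M\in(0,N)$. Theorem 1 and the scheme of rate $N-M$ now give
$$R^s_{\rm fix}\le\frac{N-M}{\max(M,1)}\le2y. \tag{10}$$
Memory sharing between the cases $\tau=0$ and $\tau=1$ of Lemma 4 gives
$$R^s_{\rm fix}\le K+N\rho_T(M)\qquad\text{if }M\ge\frac{T-1}2. \tag{11}$$

If $K\ge y$, then (10) gives $R^s_{\rm fix}\le4L_{T-1}\le4L_T$, and we are done. So assume $K<y$. Then $L_T\ge L_{T-1}\ge K/2\ge1$.

*Case 1: $M<\frac{T-1}2$.* By (4), $L_T=L_{T-1}$ and $N+1\le(2M+1)(L_T+1)$. Hence $N-M\le(2M+1)L_T+M$, and (10) gives
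$$R^s_{\rm fix}\le3L_T+1\le4L_T=4L_{T-1}.$$

*Case 2: $M\ge\frac{T-1}2$.* By (11),
$$R^s_{\rm fix}\le2L_T+(L_T+1)\le4L_T.$$
If $M\ge T$, then $L_T=L_{T-1}$. If $M\le T-2$, then $T-M\le2(T-1-M)$, so
$$\rho_T(M)=\frac{2(T-M)}{T(T+1)}\le2\rho_{T-1}(M).$$
In that case (11) gives $R^s_{\rm fix}\le2L_{T-1}+2(L_{T-1}+1)\le6L_{T-1}$. ∎

### E. Proof of Corollary 1

We use the following converse of Yu, Maddah-Ali and Avestimehr [11, Lemma 4]. For fixed $n$ and $\mu\in[0,1]$,
$$\liminf_{N\to\infty}R^*(N,n,\mu N)\ge A_n(\mu)\qquad\text{if }n\mu\le1\text{ or }n\mu\ge\Big\lceil\frac{n-3}2\Big\rceil. \tag{12}$$
By convexity, we also have $A_n(\mu)\ge n(1-\mu)/(n\mu+1)$.

For part 1, the inner limit is $R^*(N,\infty,\mu N)$ by Theorem 1. It is at most $(1-\mu)/\mu$, as shown before (10). Since $\mu\ge1/2$, (12) applies for every $n$. Letting $n\to\infty$ gives the matching lower bound.

For part 2, let $\mu_0=A_T^{-1}(M)$. Lemma 4 and memory sharing give $R^s_{\rm fix}\le K+N\mu_0$. This settles the case $\mu_0=0$, so assume $\mu_0>0$.

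Each hypothesis makes (12) applicable with $n=T$ for all $\mu<\mu_0$ close enough to $\mu_0$:

- If $T\le5$, it applies for every $\mu$.
- If $M\ge\frac{T-1}2$, then $T\mu_0\le1$.
- If $M\le1$, the convexity bound gives $T\mu_0\ge\frac{T-1}2>\lceil\frac{T-3}2\rceil$.

Suppose that $R^s_{\rm fix}\le\mu N$ for such a $\mu$ and infinitely many $N$. Part 2 of Lemma 1 gives $M\ge R^*(N,T,\mu N)$ for these $N$. Then (12) gives $M\ge A_T(\mu)>A_T(\mu_0)=M$, a contradiction. ∎

## V. Discussion and comparison

1. *One round versus many.* Take $K=2$ and $M=\sqrt N$. One round needs rate at most 2, while $T>2M+1$ rounds need rate of order $\sqrt N$ with either kind of cache. For $M=\mu N$, the rate of [2] tends to $(1-\mu)/\mu$ as $N\to\infty$. The scheme of [6] improves on this value in one round. By Corollary 1, when $\mu\ge1/2$ it is the optimal large-library rate for fixed caches used indefinitely.

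2. *Cache privacy.* The scheme of [2] satisfies the one-round cache privacy condition of [9], yet repeating it reveals differences of demands. By Theorem 2, no design with fixed caches and long files avoids linear leakage at a rate below $R^*(N,\infty,M)$.

3. *PIR with preprocessing.* The trade-off in [14] is the closest analogue of the order of growth in Theorem 3. There, the adversary is the server, which holds the database. Here the server is trusted and knows every cache, while under (1) the adversary must spend its own requests to learn files. Theorem 3 determines the leading constant and the dependence on $T$ in this setting. Its lower bounds hold even if users may record all past broadcasts for free, since the proof only uses decodability from $(Z_2,X^t)$.

4. *Scope of the model.* Our converses concern information-theoretic privacy. Against computationally bounded users, a pseudorandom generator would stretch short keys into pads and give rate $K$. We also let $F$ grow before $T$, and the upper bound in Theorem 1 may require very long files.

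5. *Open questions.* Theorem 1 identifies the long-run rate with $R^*(N,\infty,M)$, for which no general formula is known. We have not determined the additive terms in Theorem 3. Under (1), a constant-factor characterization for $T\ge2$ and $T-2<M<T$ also remains open.

## Appendix: Proof of Lemma 2

We use induction on $T$, for all $b\ge0$ at once. The case $T=0$ is trivial.

For $T\ge1$, let $\mathcal A'$ be the projection of $\mathcal A$ onto the first $T-1$ coordinates. For each $j$-subset $J$ of $[N]$, let
$$\mathcal A_J=\{a'\in[N]^{T-1}:\ (a',v)\in\mathcal A\text{ for all }v\in J\}.$$
A prefix with $e$ extensions in $\mathcal A$ belongs to $\binom ej$ of these sets, and $e\le j-1+\binom ej$. Hence
$$|\mathcal A|\le(j-1)|\mathcal A'|+\sum_J|\mathcal A_J|.$$

Every set shattered by $\mathcal A'$ is shattered by $\mathcal A$. If a nonempty $\mathcal A_J$ shatters $I$, which may be empty, then $\mathcal A$ shatters $I\cup\{T\}$.

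If $b=0$, every $\mathcal A_J$ is therefore empty, and induction gives $|\mathcal A|\le(j-1)^T$. If $b\ge1$, put $g=1+B(T-1)$. Induction gives
$$|\mathcal A|\le(j-1)^Tg^b+B(j-1)^{T-1}g^{b-1}\le(j-1)^Tg^{b-1}(g+B)\le(j-1)^T(1+BT)^b.\qquad∎$$
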